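\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\clip}{\operatorname{clip}}
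\newcommand{\gap}{\mathrm{SubOpt}}
\newcommand{\ii}{\mathrm{i}}

\title{The Minimax Price of Corruption in Offline RLHF\\ with General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study offline reinforcement learning from human feedback (RLHF) when an attacker inspects the dataset and rewrites an $\eps$-fraction of it, trajectories as well as labels. Known guarantees against this attacker assume linear structure, and under partial coverage they are of order $\sqrt{\eps}$ or worse. We treat general reward classes under single-policy state-action concentrability $C$. With known transitions, the minimax suboptimality gap is
$\Theta\big(\kappa C\sqrt{H}\,\eps+\sqrt{\kappa CH\log|\calR|/N}\big)$
whenever this quantity is at most one. Here $H$ is the horizon, $N$ the sample size, $\calR$ the reward class, and $1/\kappa$ the smallest slope of the link function. Thus the cost of corruption is linear in $\eps$ and does not depend on the complexity of the class. With unknown transitions and Bellman completeness, a model-free algorithm attains the same corruption term up to a factor of at most $O(\sqrt{\log(e/\eps)})$, and up to a constant when the reward range is at least $\log H$. We also determine, up to the same logarithmic factor, the rate for corruption robust offline RL with numerical rewards. The main tool is a construction of signed trajectory weights of magnitude $O(C\sqrt H)$ that reproduce all state-action occupancies of a target policy. Nonnegative weights with this property can be exponentially large.
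\end{abstract}

\section{Introduction}

Offline RLHF learns a policy from a fixed collection of comparisons between trajectories \cite{Chr17,ZJJ23,Zhan24}. Such collections come from many annotators and logging systems, and some records may be wrong or planted. Additional data reduce sampling error, but they do not help if a fixed fraction of them is also corrupted. The error that remains as the sample grows is therefore a basic limit of the method.

Mandal, Nika, Kamalaruban, Singla and Radanovi\'c \cite{Man25} gave the first bounds on this error. For linear Markov decision processes (MDPs), they obtained a gap of $\eps^{1-o(1)}$ when the data cover every feature direction, and gaps of $\eps^{1/4}$ and $\eps^{1/2}$ under two notions of partial coverage. All three bounds grow with the dimension. They left open general function approximation under weak coverage, as well as trajectory-based rewards. Weng, He and Zhou \cite{WHZ26} also list adaptive corruption with general function classes as open. This leads to the following question: \emph{If the model class is arbitrary and the data cover only one good policy, how much value can an attacker destroy?}

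\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|c|c}\hline\hline
Feedback & Transitions & Upper bound & Lower bound\\\hline\hline
Preferences & Known & $\kappa\sqrt H\,C\eps$ & $\kappa\sqrt H\,C\eps$\\\hline
Preferences & Unknown & $(\kappa\sqrt H+R\sqrt{HL})\,C\eps$ & $(\kappa\sqrt H+RL')\,C\eps$\\\hline
Rewards at every step & Unknown & $R\sqrt{HL}\,C\eps$ & $R(\sqrt H+L')\,C\eps$\\\hline
\end{tabular}
\caption{Suboptimality gap for large $N$, up to absolute constants, in the range where the bounds are at most one. Total rewards lie in $[0,R]$, $\kappa\asymp e^R$, $L=\min\{H,\log(e/\eps)\}$ and $L'=\min\{H,\log(e/(C\eps))\}$. The upper bounds hold for general function classes. The lower bounds hold already for finite MDPs.}
\label{tab}
\end{table}

We answer this question for the contamination model of \cite{Man25}. Coverage is measured by the largest ratio $C$ between the state-action occupancies of the target policy and of a Markov behavior policy. Table~\ref{tab} summarizes the following results.
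\begin{enumerate}
\item We prove a sharp $L_1$ \emph{change of measure} for additive rewards (Theorem~\ref{thm:weights}). The mean of such a reward under the target policy is at most $C\sqrt{eH}$ times its mean absolute value under the behavior policy.
\item With \emph{known transitions}, we give an algorithm for any finite reward class (Theorem~\ref{thm:known}). Its gap matches our lower bound (Theorem~\ref{thm:lowpref}) in each of $\eps,C,H,\kappa,N$ and $\log|\calR|$. The algorithm also handles trajectory-based rewards.
\item With \emph{unknown transitions}, we give a model-free algorithm for Bellman complete classes (Theorem~\ref{thm:unknown}). Its corruption term is still linear in $\eps$ and free of the class size. For linear MDPs it does not involve the dimension.
\item We show that the factor $\sqrt H$ is unavoidable even when the \emph{reward is known} (Theorem~\ref{thm:lowtrans}). Together with our upper bound, this determines the cost of corrupted trajectories in ordinary offline RL up to a factor $\sqrt{\log(e/\eps)}$.
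\end{enumerate}
These results are statistical. The algorithms optimize over confidence sets, and we do not claim that they are efficient for large classes.

\subsection{Related Work}

\textbf{Preference-based RL}: Pessimism over a reward confidence set, with a reference value subtracted, comes from \cite{ZJJ23,Zhan24}. Pessimism over Bellman-consistent value functions comes from \cite{Xie21}. We keep these outer optimization problems and change the confidence sets. Jia, Rakhlin and Xie \cite{JRX25} showed that state-action coverage suffices for trajectory-level feedback on clean data, by an $L_2$ change of measure with factor $\sqrt{CH^3}$. Ren and Xie \cite{RX26} continue the study of trajectory-level supervision. The lemma of \cite{JRX25} is the closest predecessor of Theorem~\ref{thm:weights}. Under contamination the mean squared error can be of order $\eps$, so an $L_2$ inequality yields only $\sqrt\eps$.

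\textbf{Corruption robust RL}: Zhang, Chen, Zhu and Sun \cite{Zha22} obtained a $\sqrt\eps$ rate for linear MDPs with a bounded relative condition number. The same exponent appears under partial coverage for sparse MDPs \cite{Tra26} and for multi-agent RLHF \cite{Nik26}. Ye, Yang, Gu and Zhang \cite{Ye23} allow general function classes, with numerical rewards and an attacker who acts during data collection. Their bound involves a weighted coverage coefficient, which they control under a uniform exploration assumption. Weng, He and Zhou \cite{WHZ26} obtain a linear rate for general classes under trajectory-level coverage when each label is replaced independently at random. That attacker cannot choose the records to change, and cannot alter trajectories.

\textbf{Techniques}: Estimation through bounded pairwise tests is classical \cite{Hub65,DL01,Bir06}. A related device is used in \cite{ACK24} against misspecification under covariate shift. Products of the form $\prod_h(1+\ii tX_h)$ go back to Salem and Zygmund \cite{SZ47}, and were used for martingales by McLeish \cite{McL74}. We apply a quotient of two such products to the occupancy ratios used in marginalized importance sampling \cite{Liu18}. Our treatment of unknown transitions uses a decomposition into forward and backward martingales, an idea of Lyons and Zheng \cite{LZ88}; see also \cite{NPSS06}.

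\section{Preliminaries}\label{sec:prelim}

\textbf{Markov Decision Process}: The MDP has a countable state space $\calS$, a finite action space $\calA$, horizon $H$, initial distribution $\rho$ and transition kernels $P_h$. The available actions may depend on the state. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H)$.

Fix $R\ge1$. A reward $r=(r_1,\dots,r_H)$ is \emph{$R$-bounded} if each $r_h:\calS\times\calA\to\mathbb R$ is nonnegative and the total reward is at most $R$ along every path $(s_h,a_h,\dots,s_H,a_H)$ allowed by the transitions. We put $r(\tau)=\min\{R,\sum_h r_h(s_h,a_h)\}$. The truncation affects only sequences forged by the attacker.

\textbf{Policy}: Policies may be randomized and history-dependent. A policy is \emph{Markov} if it has the form $\pi_h(a\mid s)$. We write $q_h^\pi(s,a)$ and $q_h^\pi(s)$ for its occupancy measures, and $V^\pi(r)=\E_\pi[r(\tau)]$ for its value. With $r^\star$ the true reward, the gap of $\tilde\pi$ against a target $\pi$ is
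\[
\gap(\tilde\pi,\pi)=V^\pi(r^\star)-V^{\tilde\pi}(r^\star).
\]

\textbf{Notation}: The symbol $\lesssim$ hides absolute constants. Let $\clip(x)=\max\{-1,\min\{1,x\}\}$ and
\[
\ell_\lambda(x)=x\clip(x/\lambda)=\min\{|x|,x^2/\lambda\}.
\]

\subsection{Offline RLHF}

The clean dataset consists of $N$ independent copies of a tuple $(\tau^0,\tau^1,o)$. The symbol $\E$ without a subscript denotes expectation over one clean tuple.

\begin{assumption}[Preference data]\label{asn:data}
The trajectory $\tau^1$ is drawn from a Markov policy $\mu$. The trajectory $\tau^0$ is drawn from any policy $\mu_0$, and is independent of $\tau^1$ given the initial state of $\tau^1$. The label $o\in\{0,1\}$ satisfies
\[
\Pro(o=1\mid\tau^0,\tau^1)=\sigma\big(r^\star(\tau^1)-r^\star(\tau^0)\big),\qquad \sigma(x)=1/(1+e^{-x}).
\]
The learner is given a class $\calR\ni r^\star$ of $R$-bounded rewards, but is not given $\mu$ or $\mu_0$.
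\end{assumption}

This includes independent pairs, and pairs of responses to a common prompt. We set $\kappa=1/\sigma'(R)=2+e^R+e^{-R}$. Then $\sigma'\ge1/\kappa$ on $[-R,R]$, and $\kappa\ge4+R^2\ge4R$. Function classes are finite except in Proposition~\ref{prop:linear}.

\subsection{Contamination Model}

\begin{assumption}[$\eps$-corruption]\label{asn:corrupt}
After seeing the clean dataset, an attacker replaces at most $\eps N$ tuples by arbitrary tuples. The learner receives the resulting dataset $\calD$ and the number $\eps$.
\end{assumption}

Let $\hE$ denote the average over $\calD$. Each of our algorithms uses $\calD$ only through the averages of a fixed family $\Psi$ of statistics with values in $[-1,1]$.

\begin{definition}[Regular dataset]
Let $0<\eta\le\beps\le1$. The dataset is \emph{regular} if
\begin{equation}\label{eq:regular}
|\hE X-\E X|\le\sqrt{2\eta\,\E X^2}+2\beps\qquad\text{for all }X\in\Psi.
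\end{equation}
\end{definition}

Unless stated otherwise, we take
\begin{equation}\label{eq:params}
\eta=\log(2|\Psi|/\delta)/N,\qquad\beps=\eps+\eta.
\end{equation}
By Bernstein's inequality, with probability at least $1-\delta$ every clean average is within $\sqrt{2\eta\,\E X^2}+2\eta$ of its mean. The attacker moves each average by at most $2\eps$. Hence $\calD$ is regular with probability at least $1-\delta$, and the rest of the analysis of our algorithms is deterministic. If \eqref{eq:params} gives $\beps>1$, our bounds exceed $R$ and hold trivially. Throughout, $\lambda=\eta/\beps\le1$.

\subsection{Single-Policy Coverage}

\begin{definition}[Concentrability]
For a target policy $\pi$, with the convention $0/0=0$, let
\[
u_h(s,a)=\frac{q_h^\pi(s,a)}{q_h^\mu(s,a)},\qquad
\bar u_h(s)=\frac{q_h^\pi(s)}{q_h^\mu(s)},\qquad
C(\pi)=\sup_{h,s,a}u_h(s,a).
\]
\end{definition}

Our guarantees hold simultaneously for all targets, and the algorithms do not need $C(\pi)$. A bound on $C(\pi)$ implies the same bound on the relative condition number of any state-action features. Proposition~\ref{prop:rcn} treats that weaker kind of coverage.

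The Markov property of $\mu$ cannot be dropped. Take one state, two steps, actions $\pm1$, and a behavior policy that repeats a uniformly random first action. Every target has $C(\pi)\le2$. Yet the two rewards $(2\pm(a_1-a_2))/4$ generate identical data and have opposite optimal policies.

\section{Bounded Trajectory Weights}\label{sec:weights}

From corrupted comparisons we will learn differences of total rewards with an $L_1$ error of order $\eps$ under the behavior distribution. To transfer an $L_1$ bound to the target policy, we need bounded importance weights on trajectories.

Ordinary weights are too large. Suppose there is one state, $\mu$ is uniform on two actions, and $\pi$ is deterministic, so that $C(\pi)=2$. A nonnegative weight that reproduces the occupancies of $\pi$ must equal $2^H$ on the trajectory of $\pi$. Allowing negative weights removes the exponential.

\begin{theorem}\label{thm:weights}
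Let $\mu$ be Markov and let $\pi$ be any policy with $C=C(\pi)<\infty$. There is a real function $w(\tau)$ such that, almost surely under $\mu$,
\[
\E_\mu[w\mid s_1]=1,\qquad \E_\mu[w\mid s_h,a_h]=u_h(s_h,a_h)\ \text{ for all }h,\qquad |w|\le C\sqrt{eH},
\]
and $\E_\mu(w-1)^2\le eCH$. Consequently, for all bounded functions $g_1,\dots,g_H$,
\begin{equation}\label{eq:l1}
\Big|\E_\pi\sum_h g_h(s_h,a_h)\Big|\le C\sqrt{eH}\;\E_\mu\Big|\sum_h g_h(s_h,a_h)\Big|.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:weights}. The weight is explicit:
\begin{equation}\label{eq:w}
w(\tau)=\frac1t\operatorname{Im}\frac{\prod_{h=1}^H\big(1+\ii t\,u_h(s_h,a_h)\big)}{\prod_{h=2}^H\big(1+\ii t\,\bar u_h(s_h)\big)},\qquad t=\frac1{C\sqrt H}.
\end{equation}
The flow equations of an MDP are linear, so the complex measure $q^\mu+\ii tq^\pi$ satisfies them. The quotient in \eqref{eq:w} is the density of the complex Markov chain with these occupancies. Since the perturbation is imaginary, each numerator factor has modulus $1+O(t^2C^2)$, and each denominator factor has modulus at least one. The weight is used only in the analysis.

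\section{Robust RLHF with Known Transitions}\label{sec:known}

In this section $\rho$ and $P$ are known, so the learner can evaluate $V^\pi(r)$. The attacker may still alter trajectories. Write $z_r=r(\tau^1)-r(\tau^0)$ and $p_r=\sigma(z_r)$. We compare a candidate $r$ with a rival $r'$ through the statistic
\[
X_{r,r'}=\clip\Big(\frac{z_{r'}-z_r}{\lambda}\Big)\Big(o-\frac{p_r+p_{r'}}2\Big).
\]
It is bounded by one, so the attacker shifts its average by $O(\eps)$. When $r'=r^\star$, its mean grows linearly in the error of $r$ once that error exceeds $\lambda$. A log-likelihood ratio grows only quadratically. The unclipped region near zero keeps the variance small, which gives the optimal sampling term.

\begin{algorithm}[h]
\caption{Robust RLHF (with Known Transitions)}\label{alg:known}
\KwIn{(a) Dataset $\calD$, (b) parameters $\beps,\eta$, (c) reward class $\calR$, (d) dynamics $\rho,P$.}
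Set $\widehat\calR=\{r\in\calR:\ \hE X_{r,r'}\le7\beps\text{ for all }r'\in\calR\}$.\\
\Return a policy $\tilde\pi$ maximizing $\min_{r\in\widehat\calR}\big\{V^\pi(r)-\hE[r(\tau^1)]\big\}$ over all $\pi$.
\end{algorithm}

Here $\Psi$ consists of the statistics $X_{r,r'}$ and $r(\tau^1)/R$, so $\eta\lesssim\log(2|\calR|/\delta)/N$. In both of our algorithms it suffices to maximize to accuracy $R\beps$.

\begin{lemma}\label{lem:reward}
If $\calD$ is regular, then $r^\star\in\widehat\calR$, and every $r\in\widehat\calR$ satisfies $\E\,\ell_\lambda(z_{r^\star}-z_r)\le56\kappa\beps$.
\end{lemma}

Combining this lemma with Theorem~\ref{thm:weights} gives our first guarantee. The proofs are in Appendix~\ref{app:known}.

\begin{theorem}\label{thm:known}
Suppose Assumptions~\ref{asn:data} and~\ref{asn:corrupt} hold. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:known} satisfies, for every policy $\pi$ and with $C=C(\pi)$,
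\[
\gap(\tilde\pi,\pi)\lesssim\kappa C\sqrt H\,\beps+\sqrt{\kappa CH\eta}.
\]
\end{theorem}

If the second term is at most one, then it dominates $\kappa C\sqrt H\eta$, and $\beps$ can be replaced by $\eps$. Lemma~\ref{lem:reward} does not use additivity of the reward, so the algorithm also applies to rewards defined on whole trajectories.

\begin{proposition}\label{prop:traj}
Let $\calR$ instead consist of arbitrary maps from trajectories to $[0,R]$. With probability at least $1-\delta$, for every $\pi$ and with $C_{\rm tr}=\sup_\tau\Pro_\pi(\tau)/\Pro_\mu(\tau)$, Algorithm~\ref{alg:known} satisfies
\[
\gap(\tilde\pi,\pi)\lesssim\kappa C_{\rm tr}\beps+\sqrt{\kappa C_{\rm tr}\eta}.
\]
\end{proposition}

\section{Unknown Transitions}\label{sec:unknown}

We now learn about the dynamics from the corrupted trajectories as well. The learner has a class $\Pi$ of Markov policies and two classes $\calF,\calG$ of $H$-tuples of functions on $\calS\times\calA$. Members of $\calF$ take values in $[0,R]$ and members of $\calG$ in $[0,2R]$. Put $f_h(s,\pi)=\sum_a\pi_h(a\mid s)f_h(s,a)$ and $f_{H+1}=0$, and define
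\[
(\calT_r^\pi f)_h(s,a)=r_h(s,a)+\E_{s'\sim P_h(\cdot\mid s,a)}[f_{h+1}(s',\pi)].
\]
Let $Q^\pi$ be the action-value function of $\pi$ under $r^\star$, so that $\calT^\pi_{r^\star}Q^\pi=Q^\pi$.

\begin{assumption}[Realizability and completeness]\label{asn:complete}
For all $\pi\in\Pi$, $r\in\calR$ and $f\in\calF$, we have $Q^\pi\in\calF$ and $\calT_r^\pi f\in\calG$.
\end{assumption}

This is Bellman completeness with an auxiliary class. Given any finite family of candidate MDPs containing the true one, it holds for the induced classes of action-value functions and their backups. It also holds for linear MDPs.

\textbf{Testing Bellman consistency}: A separate test at each step would let a corrupted trajectory contribute its full influence $H$ times. We therefore use one test for the whole trajectory. Set
\[
L=\min\{H,\log(e/\beps)\},\qquad B=2R\sqrt{HL},\qquad\nu=\lambda R^2/B.
\]
Fix $(\pi,r,f,g)\in\Pi\times\calR\times\calF\times\calG$. Along $\tau^1$, define
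\[
b_h=(g_h-f_h)(s_h,a_h),\qquad y_h=r_h(s_h,a_h)+f_{h+1}(s_{h+1},\pi),\qquad
\chi_h=\mathbf 1\Big\{\sum_{j<h}\ell_\nu(b_j)<B\Big\},
\]
and
\[
Z=\sum_{h=1}^H\chi_h\clip\Big(\frac{b_h}\nu\Big)\Big(y_h-\frac{(f_h+g_h)(s_h,a_h)}2\Big),\qquad
U_{\pi,r,f,g}=\clip\Big(\frac Z{2B}\Big).
\]
The sum $Z$ collects evidence that $g$ predicts the targets $y_h$ better than $f$ does. It stops once the accumulated disagreement reaches $B$. We denote the disagreement accumulated up to that point by $A=\sum_h\chi_h\ell_\nu(b_h)$.

\begin{algorithm}[h]
\caption{Robust RLHF (with Unknown Transitions)}\label{alg:unknown}
\KwIn{(a) Dataset $\calD$, (b) parameters $\beps,\eta$, (c) classes $\calR,\Pi,\calF,\calG$.}
Build $\widehat\calR$ as in Algorithm~\ref{alg:known}.\\
For each $\pi$ and $r$, set $\widehat\calF(\pi,r)=\{f\in\calF:\ \hE U_{\pi,r,f,g}\le7\beps\text{ for all }g\in\calG\}$.\\
\Return a policy $\tilde\pi$ maximizing $\min_{r\in\widehat\calR,\,f\in\widehat\calF(\pi,r)}\hE\big[f_1(s_1,\pi)-r(\tau^1)\big]$ over $\pi\in\Pi$.
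\end{algorithm}

Now $\Psi$ consists of the statistics $X_{r,r'}$, $U_{\pi,r,f,g}$ and $(f_1(s_1,\pi)-r(\tau^1))/R$. Hence
\[
\eta\lesssim\log(2|\calR||\Pi||\calF||\calG|/\delta)/N.
\]

\begin{lemma}\label{lem:bellman}
Suppose Assumption~\ref{asn:complete} holds and $\calD$ is regular. Then $Q^\pi\in\widehat\calF(\pi,r^\star)$ for every $\pi\in\Pi$. Moreover, if $f\in\widehat\calF(\pi,r)$ and $g=\calT_r^\pi f$, then $\E A\le112B\beps$.
\end{lemma}

The lemma gives no control of the Bellman residuals after the test stops. This happens with probability $O(\beps)$, and the naive bound on the contribution of those trajectories is $RCH\beps$. In Appendix~\ref{app:unknown} we show that the residuals, weighted by the occupancy ratios, largely cancel along a trajectory. This gives our main guarantee.

\begin{theorem}\label{thm:unknown}
Suppose Assumptions~\ref{asn:data}, \ref{asn:corrupt} and~\ref{asn:complete} hold. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:unknown} satisfies, for every $\pi\in\Pi$ and with $C=C(\pi)$,
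\[
\gap(\tilde\pi,\pi)\lesssim(\kappa+R\sqrt L)\,C\sqrt H\,\beps+\sqrt{\kappa CH\eta}.
\]
\end{theorem}

Since $L\le H$, the corruption term is always at most linear in $\beps$. If $R\ge\log H$, then $\kappa\ge Re^{R/2}\ge R\sqrt L$, and the bound has the same form as with known transitions. This includes the usual normalization $r_h\in[0,1]$, $R=H$.

We next apply the theorem to linear MDPs. These have $r^\star_h(s,a)=\phi(s,a)^\top\theta_h$ and $P_h(\cdot\mid s,a)=\phi(s,a)^\top m_h(\cdot)$, for known features $\phi(s,a)\in\mathbb R^d$ and unknown vectors $m_h$ of finite signed measures. Let $\Pi$ consist of the greedy policies of linear functions, with a fixed order for breaking ties. This class contains an optimal policy.

\begin{proposition}\label{prop:linear}
Consider a linear MDP with $r_h^\star\in[0,R/H]$, and let $0<\eps\le1/2$. Let $\calR,\calF,\calG$ be all linear tuples with values in $[0,R/H]$, $[0,R]$ and $[0,2R]$ respectively. Suppose
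\[
N\ge c\big(dH^2\log(2|\calA|R/\eps)+\log(1/\delta)\big)/\eps^2
\]
for a large absolute constant $c$. Run Algorithm~\ref{alg:unknown} with $\beps=2\eps$ and $\eta=\eps^2$. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies $\gap(\tilde\pi,\pi)\lesssim(\kappa+R\sqrt L)\,C(\pi)\sqrt H\,\eps$.
\end{proposition}

The algorithm remains useful when $C(\pi)$ is infinite. The following condition extends the relative condition numbers of \cite{Zha22,Man25} to general classes, in the manner of \cite{Xie21,Zhan24}.

\begin{proposition}\label{prop:rcn}
On the event of Theorem~\ref{thm:unknown}, suppose that $\pi\in\Pi$ and $\alpha\ge1$ satisfy
\[
\big((\E_\pi-\E_\mu)[r^\star(\tau)-r(\tau)]\big)^2\le\alpha\,\E(z_{r^\star}-z_r)^2,\qquad(\E_\pi b_h)^2\le\alpha\,\E_\mu b_h^2
\]
for all $r\in\calR$, $f\in\calF$ and $h$, where $b=\calT_r^\pi f-f$. Then $\gap(\tilde\pi,\pi)\lesssim(\sqrt{\kappa R}+RH)\sqrt{\alpha\beps}$.
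\end{proposition}

Finally, consider ordinary offline RL. Each record is one trajectory of $\mu$, with an observed reward in $[0,R]$ of conditional mean $r_h^\star(s_h,a_h)$ at every step. The attacker replaces $\eps N$ records.

\begin{proposition}\label{prop:scalar}
Suppose $r^\star$ is $R$-bounded, $\mu$ is Markov, and Assumption~\ref{asn:complete} holds for $r=r^\star$. In Algorithm~\ref{alg:unknown}, use the observed rewards in $y_h$, and omit $\widehat\calR$ and the term $r(\tau^1)$. With probability at least $1-\delta$, for every $\pi\in\Pi$ and with $C=C(\pi)$,
\[
\gap(\tilde\pi,\pi)\lesssim RC\sqrt{HL}\,\beps+R\sqrt{CH\eta}.
\]
\end{proposition}

\section{Lower Bounds}\label{sec:lower}

We say that a family of instances \emph{forces a gap} $G$ if, for every learner, there are an instance in the family and an attacker for which $\gap(\tilde\pi,\pi^\star)\ge G$ with probability at least $1/8$. Here $\pi^\star$ is an optimal policy. The learner knows the family and may output any policy. Every instance below is a finite MDP with an optimal policy satisfying $C(\pi^\star)\le C$. The letter $c$ denotes a positive absolute constant.

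\begin{theorem}\label{thm:lowpref}
Let $H\ge2$, $C\ge2$, $R\ge1$, $m\ge1$, $N\ge1$ and $\eps\in[0,1]$. There is a family with known transitions, known behavior policies and $|\calR|=2^m$ that forces the gap
\[
c\min\Big\{1,\ \kappa C\sqrt H\,\eps+\sqrt{\kappa CHm/N}\Big\}.
\]
Its rewards satisfy $r_h\in[0,R/H]$, and the attacker changes only labels.
\end{theorem}

Thus Theorem~\ref{thm:known} is minimax optimal for constant $\delta$ whenever its bound is at most one. The case $H=2$ shows the same for Proposition~\ref{prop:traj}. In the construction, the target policy accumulates a small advantage at every step, while the behavior policy accumulates it with random signs.

The next result shows that the factor $\sqrt H$ persists when there is no reward to learn.

\begin{theorem}\label{thm:lowtrans}
Let $H\ge4$, $C\ge16$, $R\ge1$, $N\ge1$ and $\eps\in(0,1]$. Each of the following gaps is forced by a pair of instances with a common known reward:
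\begin{enumerate}
\item[(a)] $cR\min\{1,C\sqrt H\,\eps\}$;
\item[(b)] $cRC\eps\min\{H,\log(e/(C\eps))\}$, provided that $C\eps\le1$.
\end{enumerate}
This holds both for preference data and for data with rewards at every step.
\end{theorem}

All these families satisfy Assumption~\ref{asn:complete}, with $\Pi$ containing one optimal policy per instance and with the induced classes $\calF,\calG$. The logarithms of the class sizes are $O(m)$ in Theorem~\ref{thm:lowpref} and $O(1)$ in Theorem~\ref{thm:lowtrans}.

Part (b) shows that the factor $\sqrt L$ in Theorem~\ref{thm:unknown} cannot be deleted. For $C\eps\le2^{-H}$ it gives a lower bound of order $RCH\eps$, which matches the upper bound on that term. In particular, letting $N\to\infty$ and then $\eps\to0$, the minimax gap divided by $\eps$ is $\Theta(\kappa C\sqrt H)$ with known transitions and $\Theta(\kappa C\sqrt H+RCH)$ with unknown transitions.

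\section{Conclusion}

Under single-policy concentrability, adaptive corruption in offline RLHF costs a gap linear in $\eps$, and the complexity of the function classes affects only the required sample size. Our bounds on this cost match up to constants when the transitions are known, when $R\ge\log H$, and when $C\eps\le2^{-H}$. In the remaining cases they differ by at most $O(\sqrt{\log(e/\eps)})$, and we have not closed that gap.

The main open problem is computational. We do not know whether a polynomial-time algorithm can attain the dimension-free bound of Proposition~\ref{prop:linear}. It would also be useful to extend Theorem~\ref{thm:weights} to behavior policies with bounded memory.

\appendix

\section{Missing Proofs from Section~\ref{sec:weights}}\label{app:weights}

Along a trajectory of $\mu$, abbreviate $u_h=u_h(s_h,a_h)$ and $\bar u_h=\bar u_h(s_h)$. Both lie in $[0,C]$. Also $\bar u_1=1$ and $\E_\mu u_h^2\le C\,\E_\mu u_h=C$. We have
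\begin{equation}\label{eq:flow}
\E_\mu[u_h\mid s_1,a_1,\dots,s_h]=\bar u_h,\qquad\E_\mu[u_h\mid s_{h+1}]=\bar u_{h+1}.
\end{equation}
The first identity follows from $q_h^\mu(s,a)=q_h^\mu(s)\mu_h(a\mid s)$ and the Markov property of $\mu$. For the second, Bayes' rule gives
\[
\E_\mu[u_h\mid s_{h+1}=s']=\frac{\sum_{s,a}q_h^\pi(s,a)P_h(s'\mid s,a)}{q_{h+1}^\mu(s')}=\frac{q_{h+1}^\pi(s')}{q_{h+1}^\mu(s')}.
\]
Both computations use that $q_h^\pi$ vanishes wherever $q_h^\mu$ does.

\subsection{Proof of Theorem~\ref{thm:weights}}
\begin{proof}
Let $t=1/(C\sqrt H)$, and define
\[
W_0=1+\ii t,\qquad W_h=W_{h-1}\frac{1+\ii tu_h}{1+\ii t\bar u_h}.
\]
Then $w=\operatorname{Im}(W_H)/t$ is the weight in \eqref{eq:w}.

\emph{Magnitude.} The first denominator cancels $W_0$, and the other denominators have modulus at least one. Hence $|W_h|^2\le(1+t^2C^2)^H\le e$ for $0\le h\le H$. This gives $|w|\le C\sqrt{eH}$.

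\emph{Variance.} The increments are
\[
W_h-W_{h-1}=\frac{\ii t\,W_{h-1}}{1+\ii t\bar u_h}\,(u_h-\bar u_h).
\]
By \eqref{eq:flow}, each has mean zero given $(s_1,a_1,\dots,s_h)$. So $(W_h)$ is a martingale and $\E_\mu[W_H\mid s_1]=1+\ii t$, which gives $\E_\mu[w\mid s_1]=1$. By orthogonality of the increments,
\[
\E_\mu(w-1)^2\le t^{-2}\,\E_\mu|W_H-W_0|^2\le e\sum_h\E_\mu(u_h-\bar u_h)^2\le e\sum_h\E_\mu u_h^2\le eCH.
\]

\emph{Marginals.} We show by induction that $\E_\mu[W_h\mid s_h,a_h]=1+\ii tu_h$. This holds for $h=1$, because $W_1=1+\ii tu_1$. Suppose it holds for $h$. Given $(s_h,a_h)$, the next state is independent of the earlier history. Therefore
\[
\E_\mu[W_h\mid s_{h+1}]=\E_\mu[1+\ii tu_h\mid s_{h+1}]=1+\ii t\bar u_{h+1}.
\]
Since $\mu$ is Markov, conditioning also on $a_{h+1}$ does not change this expectation. Multiplying by $(1+\ii tu_{h+1})/(1+\ii t\bar u_{h+1})$ completes the induction.

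The martingale property now gives $\E_\mu[W_H\mid s_h,a_h]=1+\ii tu_h$. Taking imaginary parts yields $\E_\mu[w\mid s_h,a_h]=u_h$. Thus $\E_\pi\sum_hg_h=\E_\mu[w\sum_hg_h]$, and \eqref{eq:l1} follows.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:known}}\label{app:known}

\subsection{Proof of Lemma~\ref{lem:reward}}
\begin{proof}
Fix $r\in\calR$. Write $X=X_{r,r^\star}$, $\Delta=z_{r^\star}-z_r$ and $\psi=\clip(\Delta/\lambda)$. Let $D=\E[\psi\,(p_{r^\star}-p_r)]$. The two factors in this expectation have the same sign. Averaging over the label gives
\[
\E X=\frac D2,\qquad\E X^2=\E\Big[\psi^2\Big(\sigma'(z_{r^\star})+\frac{(p_{r^\star}-p_r)^2}4\Big)\Big].
\]
Since $|(\log\sigma')'|\le1$ and $\lambda\le1$,
\[
|p_{r^\star}-p_r|\ge\sigma'(z_{r^\star})(1-e^{-|\Delta|})\ge\tfrac12\sigma'(z_{r^\star})\min\{1,|\Delta|\}\ge\tfrac\lambda2\sigma'(z_{r^\star})|\psi|.
\]
It follows that $\E X^2\le2D/\lambda+D/4\le9D/(4\lambda)$. By \eqref{eq:regular} and the arithmetic-geometric mean inequality,
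\begin{equation}\label{eq:Xlower}
\hE X\ge\frac D2-\sqrt{\frac{9\beps D}2}-2\beps\ge\frac D4-7\beps.
\end{equation}
As $X_{r^\star,r}=-X$, we obtain $\hE X_{r^\star,r}\le7\beps$ for all $r$. Hence $r^\star\in\widehat\calR$. If $r\in\widehat\calR$, then \eqref{eq:Xlower} gives $D\le56\beps$. Finally, $|p_{r^\star}-p_r|\ge|\Delta|/\kappa$, so $\E\ell_\lambda(\Delta)\le\kappa D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:known} and Proposition~\ref{prop:traj}}
\begin{proof}
Let $v,x$ be functions on any measure space. Splitting according to whether $|x|>\lambda$, and applying Cauchy--Schwarz where $|x|\le\lambda$, gives
\begin{equation}\label{eq:split}
\int|vx|\le\|v\|_\infty\int\ell_\lambda(x)+\Big(\int v^2\Big)^{1/2}\Big(\lambda\int\ell_\lambda(x)\Big)^{1/2}.
\end{equation}
Assume $\calD$ is regular. Fix $\pi$ with $C<\infty$, and let $w=w(\tau^1)$ be the weight of Theorem~\ref{thm:weights}. Since $\E[w-1\mid s_1]=0$, Assumption~\ref{asn:data} implies $\E[(w-1)\,r(\tau^0)]=0$. Therefore
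\[
\E[(w-1)z_r]=V^\pi(r)-V^\mu(r)\qquad\text{for all }r\in\calR.
\]
Apply \eqref{eq:split} with $v=w-1$ and $x=z_{r^\star}-z_r$. By Lemma~\ref{lem:reward} and $\lambda\beps=\eta$, every $r\in\widehat\calR$ satisfies
\begin{equation}\label{eq:transfer}
\big|\big(V^\pi(r)-V^\mu(r)\big)-\big(V^\pi(r^\star)-V^\mu(r^\star)\big)\big|\lesssim\Gamma:=\kappa C\sqrt H\,\beps+\sqrt{\kappa CH\eta}.
\end{equation}

Let $J(\cdot)$ be the objective of Algorithm~\ref{alg:known}, and put $\zeta=R(\sqrt{2\eta}+2\beps)$. Regularity gives $|\hE[r(\tau^1)]-V^\mu(r)|\le\zeta$. Also $\zeta\lesssim\Gamma$, because $\kappa\ge\max\{R^2,4R\}$. Since $r^\star\in\widehat\calR$,
\[
V^{\tilde\pi}(r^\star)-V^\mu(r^\star)+\zeta\ge J(\tilde\pi)\ge J(\pi)\ge V^\pi(r^\star)-V^\mu(r^\star)-\zeta-O(\Gamma).
\]
This proves the theorem.

For Proposition~\ref{prop:traj}, repeat the argument with $w(\tau)=\Pro_\pi(\tau)/\Pro_\mu(\tau)$. This weight satisfies $\E[w\mid s_1]=1$, $|w-1|\le C_{\rm tr}$ and $\E(w-1)^2\le C_{\rm tr}$.
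\end{proof}

\section{Missing Proofs from Section~\ref{sec:unknown}}\label{app:unknown}

\begin{lemma}\label{lem:tail}
Let $K>0$, and let $M$ be a sum of at most $H$ martingale differences. Suppose that, given the past, each lies in an interval of length $2KR$. Then $\E(|M|-KB)_+\le KB\beps$.
\end{lemma}
\begin{proof}
By scaling, take $K=1$. If $L=H$, then $|M|\le2RH=B$. Otherwise $L=\log(e/\beps)\ge1$, and the Azuma--Hoeffding inequality gives
\[
\E(|M|-B)_+\le\int_B^\infty2e^{-x^2/(2HR^2)}\,dx\le\frac{2HR^2}Be^{-2L}=\frac B{2L}e^{-2L}\le B\beps.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bellman}}
\begin{proof}
Fix $(\pi,r,f,g)$ and write $U=U_{\pi,r,f,g}$. Since $\ell_\nu(b_h)\le2R\le B$, the stopping rule gives $0\le A\le2B$. Put $D=\E A/B$ and
\[
M=\sum_h\chi_h\clip(b_h/\nu)\big(y_h-(\calT_r^\pi f)_h(s_h,a_h)\big).
\]
The coefficient $\chi_h\clip(b_h/\nu)$ is determined by the history up to $(s_h,a_h)$, and $y_h\in[0,2R]$. So $M$ satisfies Lemma~\ref{lem:tail} with $K=1$. The conditional variance of $y_h$ is at most $R^2$, and $\clip(b/\nu)^2\le\ell_\nu(b)/\nu$. Hence
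\[
\E M^2\le R^2\,\E A/\nu=B^2D/\lambda.
\]

We consider two cases. If $g=\calT_r^\pi f$, then $Z=M+A/2$, and we set $\varsigma=1$. If $f=\calT_r^\pi f$, then $Z=M-A/2$, and we set $\varsigma=-1$. In both cases
\[
|Z-2BU|=(|Z|-2B)_+\le(|M|-B)_+.
\]
Consequently,
\[
\varsigma\,\E U\ge\frac D4-\frac\beps2,\qquad\E U^2\le\frac{2\E M^2+\E A^2/2}{4B^2}\le\frac{3D}{4\lambda}.
\]
By regularity,
\[
\varsigma\,\hE U\ge\frac D4-\sqrt{\frac{3\beps D}2}-\frac{5\beps}2\ge\frac D8-7\beps.
\]
For $r=r^\star$ and $f=Q^\pi$, the second case applies to every $g$ and gives $\hE U\le7\beps$. For $f\in\widehat\calF(\pi,r)$, the function $g=\calT_r^\pi f$ belongs to $\calG$, and the first case gives $D\le112\beps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}}

We first establish the cancellation of weighted residuals.

\begin{lemma}\label{lem:cancel}
Let $\pi$ be Markov with $C=C(\pi)<\infty$. Let $r$ be $R$-bounded and let $f$ take values in $[0,R]$. Put $b_h=(\calT_r^\pi f-f)_h(s_h,a_h)$ and $Y=\sum_hu_hb_h$. Then
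\[
\E_\mu Y=V^\pi(r)-\E_\mu f_1(s_1,\pi),\qquad\E_\mu(|Y|-4CB)_+\le3CB\beps.
\]
\end{lemma}
\begin{proof}
We have $\E_\mu Y=\sum_h\E_\pi b_h$, and this sum telescopes to give the first claim.

For the second, write $v_h=f_h(s_h,\pi)$, and evaluate $r_h$ and $f_h$ at $(s_h,a_h)$. Using $\bar u_1=1$ and $v_{H+1}=0$, we obtain
\[
Y=\Big(\sum_hu_hr_h-v_1\Big)+M_1+M_2+M_3,
\]
where
\begin{align*}
M_1&=\sum_{h<H}u_h\big(\E[v_{h+1}\mid s_h,a_h]-v_{h+1}\big),\\
M_2&=\sum_{h\le H}(\bar u_hv_h-u_hf_h),\\
M_3&=\sum_{h<H}(u_h-\bar u_{h+1})\,v_{h+1}.
\end{align*}
The term in parentheses in the expression for $Y$ has absolute value at most $CR\le CB$.

The summands of $M_1$ are martingale differences. So are those of $M_2$, since $\mu_h(a\mid s)u_h(s,a)=\bar u_h(s)\pi_h(a\mid s)$ for Markov $\pi$. For $M_3$ we reverse time. Its $h$-th summand is a function of $(s_h,a_h,\dots,s_H,a_H)$. By the Markov property and \eqref{eq:flow},
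\[
\E_\mu[u_h\mid s_{h+1},a_{h+1},\dots,s_H,a_H]=\E_\mu[u_h\mid s_{h+1}]=\bar u_{h+1}.
\]
So the summands of $M_3$, in decreasing order of $h$, are martingale differences.

In all three sums, each summand lies conditionally in an interval of length $CR$. Lemma~\ref{lem:tail} with $K=C$ gives $\E_\mu(|M_j|-CB)_+\le CB\beps$ for $j=1,2,3$. Adding these bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Assume $\calD$ is regular. Fix $\pi\in\Pi$ with $C<\infty$, $r\in\widehat\calR$ and $f\in\widehat\calF(\pi,r)$. Let $g=\calT_r^\pi f$ and $\calE=\{A\ge B\}$. Lemma~\ref{lem:bellman} gives $\Pro(\calE)\le112\beps$. By Lemma~\ref{lem:cancel},
\[
\E[|Y|\mathbf 1_{\calE}]\le4CB\,\Pro(\calE)+3CB\beps\lesssim CB\beps.
\]
Outside $\calE$ the test never stops, so $|Y|\le\sum_h\chi_hu_h|b_h|$. Apply \eqref{eq:split} with $\nu$ in place of $\lambda$, to the measure $\E\sum_h\chi_h(\cdot)$. Since $\sum_h\E u_h^2\le CH$ and $\nu B\beps=R^2\eta$,
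\[
\E[|Y|\mathbf 1_{\calE^c}]\le C\,\E A+\sqrt{CH\nu\,\E A}\lesssim CB\beps+R\sqrt{CH\eta}.
\]
Adding the two bounds gives
\begin{equation}\label{eq:value}
|V^\pi(r)-\E f_1(s_1,\pi)|\lesssim\Gamma':=RC\sqrt{HL}\,\beps+R\sqrt{CH\eta}.
\end{equation}

Let $J(\cdot)$ be the objective of Algorithm~\ref{alg:unknown}. Each average in it is within $\zeta=R(\sqrt{2\eta}+2\beps)$ of its mean. By Lemmas~\ref{lem:reward} and~\ref{lem:bellman}, the pair $(r^\star,Q^{\tilde\pi})$ is feasible for $\tilde\pi$. Every pair feasible for $\pi$ satisfies \eqref{eq:transfer} and \eqref{eq:value}. Therefore
\begin{equation}\label{eq:pess}
V^{\tilde\pi}(r^\star)-V^\mu(r^\star)+\zeta\ge J(\tilde\pi)\ge J(\pi)\ge V^\pi(r^\star)-V^\mu(r^\star)-\zeta-O(\Gamma+\Gamma').
\end{equation}
The theorem follows because $R\le\sqrt\kappa$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:linear}--\ref{prop:scalar}}

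\begin{proof}[Proof of Proposition~\ref{prop:linear}]
In a linear MDP the backup of every bounded function under a linear reward is linear, so Assumption~\ref{asn:complete} holds. The proof of Theorem~\ref{thm:unknown} uses only regularity. With $\beps=2\eps$, it therefore suffices that every clean average be within $2\eps$ of its mean.

The statistic $X_{r,r'}$ is $O(1/\eps)$-Lipschitz in $r$ and $r'$ for the norm $\sum_h\|r_h\|_\infty$. In this norm, $\calR$ lies in a ball of radius $R$ and dimension at most $dH$. It has a net, at a scale equal to a small multiple of $\eps^2$, whose size has logarithm $O(dH\log(2R/\eps))$. Hoeffding's inequality on this net handles these statistics.

For the other statistics we use two standard facts. A family of sets with $k$ real parameters, defined by a Boolean formula in $n$ polynomial inequalities of degree at most $p$, has VC dimension $O(k\log(2pn))$ \cite{GJ95}. A class of $[-1,1]$-valued functions whose subgraphs have VC dimension $v$ has uniform deviation $O(\sqrt{(v+\log(1/\delta))/N})$ with probability at least $1-\delta$ \cite{VW96}.

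The tuple $(\pi,r,f,g)$ has $4dH$ parameters. Fix the greedy action and the clipping regime at each step, and the stopping time. Then $Z$ is a polynomial of bounded degree in the parameters and the features along the trajectory. There are $(2|\calA|)^{O(H)}$ such cases, each described by $O(H|\calA|)$ inequalities of bounded degree. The statistics in the objective have the same form. Thus $v=O(dH^2\log(2|\calA|))$, and the stated sample size suffices. Finally, $\sqrt{\kappa CH\eta}\le\kappa C\sqrt H\,\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rcn}]
Both $\lambda$ and $\nu$ are at most $2R$. So for $|x|\le2R$ we have $x^2\le2R\,\ell_\lambda(x)$ and $x^2\le2R\,\ell_\nu(x)$. Lemma~\ref{lem:reward} then gives $\E(z_{r^\star}-z_r)^2\lesssim\kappa R\beps$ for $r\in\widehat\calR$. For $f\in\widehat\calF(\pi,r)$, Lemma~\ref{lem:bellman} and $B\le2RH$ give
\[
\sum_h\E b_h^2\le2R\,\E A+4R^2H\,\Pro(\calE)\lesssim R^2H\beps.
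\]
By the hypothesis and Cauchy--Schwarz, \eqref{eq:transfer} holds with $\Gamma=\sqrt{\alpha\kappa R\beps}$, and \eqref{eq:value} holds with $\Gamma'=RH\sqrt{\alpha\beps}$. Substitute these in \eqref{eq:pess} and use $\zeta\lesssim R\sqrt{\beps}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
The target $y_h$ still lies in $[0,2R]$ and has conditional mean $(\calT^\pi_{r^\star}f)_h(s_h,a_h)$. These are the only properties of $y_h$ used in Lemma~\ref{lem:bellman}. So that lemma and \eqref{eq:value} hold with $r=r^\star$. As in \eqref{eq:pess},
\[
V^{\tilde\pi}(r^\star)+\zeta\ge J(\tilde\pi)\ge J(\pi)\ge V^\pi(r^\star)-\zeta-O(\Gamma'),
\]
and $\zeta\lesssim\Gamma'$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:lower}}\label{app:lower}

We use the usual coupling argument for contamination.

\begin{lemma}\label{lem:twopoint}
Suppose the laws of one clean record in two instances are within total variation distance $\eps/2$. Suppose also that the two optimality gaps of every policy sum to at least $G$. Then the pair forces the gap $G/2$, for every $N$.
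\end{lemma}
\begin{proof}
Couple the two datasets optimally, record by record. By Markov's inequality, they differ in at most $\eps N$ records with probability at least $1/2$. In the first instance, the attacker samples the coupled dataset and substitutes it whenever the budget allows. In the second instance, the attacker does nothing. With shared internal randomness, the learner returns the same policy in both with probability at least $1/2$. On that event one of the gaps is at least $G/2$. So in one instance the gap is at least $G/2$ with probability at least $1/4$.
\end{proof}

In the constructions below, absorbing states have a single action, and a \emph{sink} is an absorbing state with zero reward.

\subsection{Proof of Theorem~\ref{thm:lowpref}}
\begin{proof}
Fix $\gamma\in(0,1]$. The instances are indexed by $\omega\in\{\pm1\}^m$. The initial state $j$ is uniform on $\{1,\dots,m\}$. At step one the agent either \emph{quits}, moving to a sink with no reward, or \emph{enters}, receiving $R/H$. After entering, the state remains $j$. At each later step the agent chooses $a\in\{\pm1\}$ and receives
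\[
\frac RH-\frac{1-\gamma\omega_ja}{2H}\in[0,R/H].
\]
The policy $\mu$ enters with probability $2/C$ and then acts uniformly. The policy $\mu_0$ quits. The optimal policy enters and always plays $\omega_j$, so its concentrability is $C$.

Let $S=\sum_{h\ge2}a_h$ if the agent enters, and $S=0$ otherwise. For a policy $\pi$, put $x_j=\E_\pi[S\mid s_1=j]/(H-1)\in[-1,1]$. Its gap is at least
\begin{equation}\label{eq:gap}
\frac{\gamma(H-1)}{2H}\cdot\frac1m\sum_j(1-\omega_jx_j)\ge\frac\gamma4\cdot\frac1m\sum_j(1-\omega_jx_j).
\end{equation}
If $\tau^1$ enters, the reward difference lies in $[R-1,R]$, where $\sigma'\le e/\kappa$. From initial state $j$, flipping $\omega_j$ changes this difference by $\gamma|S|/H$. Under $\mu$ we have $\E[S^2\mid\text{enter}]\le H$.

\emph{Corruption term.} Compare $\omega=(1,\dots,1)$ with $-\omega$. By \eqref{eq:gap}, the gaps sum to at least $\gamma/2$. The trajectories have the same law in both instances, and the labels can be coupled to differ with probability at most
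\[
\frac2C\cdot\frac e\kappa\cdot\frac\gamma{\sqrt H}.
\]
Take $\gamma=\min\{1,\kappa C\sqrt H\eps/(4e)\}$. Lemma~\ref{lem:twopoint} gives the gap $\gamma/4$, and the attacker changes only labels.

\emph{Sampling term.} We use Assouad's argument with no attacker. The Kullback--Leibler divergence between Bernoulli laws with logits $z,z'\in[R-1,R]$ is at most $e(z-z')^2/(2\kappa)$. So the divergence between the laws of the dataset for two sign vectors differing in one coordinate is at most
\[
N\cdot\frac2{mC}\cdot\frac e{2\kappa}\cdot\frac{\gamma^2}H.
\]
For $\gamma=\min\{1,\sqrt{\kappa CHm/(2eN)}\}$ this is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. For uniformly random $\omega$, the learner's output thus satisfies $\E[\omega_jx_j]\le1/2$ for each $j$. The variable $\frac1m\sum_j(1-\omega_jx_j)$ lies in $[0,2]$ and has mean at least $1/2$. Hence it is at least $1/4$ with probability at least $1/8$. By \eqref{eq:gap}, the family forces the gap $\gamma/16$.

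Choosing the larger of the two values of $\gamma$ proves the theorem.
\end{proof}

In this MDP, the policy that enters and always plays $+1$ has $\E_\pi S=H-1$, while $\E_\mu|S|\le2\sqrt{H-1}/C$. So the factor in \eqref{eq:l1} is also optimal up to a constant.

\subsection{Proof of Theorem~\ref{thm:lowtrans}}

In both parts, the agent first chooses between a \emph{safe} action, which pays a fixed reward and leads to a sink, and \emph{entering}. The behavior policy enters with probability $8/C\le1/2$, so the safe policy has concentrability at most $2$. For preference data we take $\mu_0=\mu$, with independent trajectories. The reward is common to the two instances $\calM_0$ and $\calM_1$. Hence, for either type of feedback, the distance between the laws of a record is at most twice the distance between the laws of a trajectory.

\begin{proof}[Proof of part (a)]
Let $n=H-2$. The initial choice is offered with probability $\beta$; otherwise the episode starts in the sink. The safe action pays $3R/4$. Entering leads to a uniformly random state $(x,v)\in\mathbb Z_n\times\{0,1\}$.

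At each of the steps $2,\dots,H-1$, the agent chooses $(j,k)\in\{\pm1\}\times\{0,1\}$, and the position moves from $x$ to $x+j$. In $\calM_0$ the bit $v$ never changes. In $\calM_1$ it is flipped exactly when $x=0$ and $k=1$. At step $H$ there is a single action, with reward $Rv$. After entering, $\mu$ acts uniformly.

\emph{Gaps.} In $\calM_0$, entering has value $R/2$, so the safe action is optimal. In $\calM_1$, the policy that enters and always plays $(+1,1-v)$ visits every position and earns $R$. The two gaps of any policy therefore sum to at least $\beta R/4$.

\emph{Coverage.} In both instances each action permutes the states $(x,v)$, so these states remain uniform under $\mu$. Every state-action pair reached after entering thus has behavior occupancy at least
\[
\beta\cdot\frac8C\cdot\frac1{8n}=\frac\beta{Cn}.
\]
The optimal policy of $\calM_1$ has a uniform position at every step. Its occupancy of each such pair is at most $\beta/n$, so its concentrability is at most $C$.

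\emph{Distance.} Use the same starting point and actions in both instances. The trajectories agree unless the walk visits $x=0$. The starting position is uniform, so the probability of a visit is the expected number of distinct visited positions divided by $n$. Let $S_l$ be a simple random walk on $\mathbb Z$. By Doob's $L_2$ inequality, this probability is at most
\[
\frac{1+2\,\E\max_{l<n}|S_l|}n\le\frac{1+4\sqrt n}n\le\frac5{\sqrt n}.
\]
So the laws of a record are within distance $80\beta/(C\sqrt n)$. Take $\beta=\min\{1,C\sqrt n\,\eps/160\}$ and apply Lemma~\ref{lem:twopoint}.
\end{proof}

\begin{proof}[Proof of part (b)]
Let
\[
k=\min\Big\{\lfloor H/2\rfloor-1,\ \Big\lfloor\log_4\frac{32}{C\eps}\Big\rfloor\Big\}\ge1,\qquad\gamma=\frac{4^kC\eps}{32}\le1.
\]
Entering leads to the first state of a chain $x_1,x_1',\dots,x_k,x_k',x_{k+1}$. The states \emph{win}, \emph{lose} and $x_{k+1}$ are absorbing. They pay $R$, $0$ and $2R/3$ respectively at step $H$.

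\emph{The instance $\calM_0$.} At $x_j$, action 1 leads to $x_j'$ or to win with equal probabilities, and action 2 leads to $x_j'$. At $x_j'$, action 1 leads to $x_{j+1}$ or to lose with equal probabilities, and action 2 leads to lose. The behavior policy plays action 1 with probability $1/2$ at $x_j$ and with probability $2/3$ at $x_j'$.

Let $\pi$ enter and always play action 1. It is optimal after entering, with value $2R/3$ at each $x_j$ and $R/3$ at each $x_j'$. Under both $\pi$ and $\mu$, the chain moves from $x_j$ to $x_{j+1}$ with probability $1/4$. Conditionally on entering, the occupancy ratio is therefore $2$ at $(x_j,1)$, $1$ at $(x_j',1)$, and at most $2$ at the absorbing states.

\emph{The instance $\calM_1$.} Let $\varphi(\cdot)=1+\gamma\,\Pro_\mu(\text{reach }x_{k+1}\mid\cdot)$, computed in $\calM_0$. After entering, replace the behavior policy and the transitions by
\[
\mu(a\mid s)\frac{\varphi(s,a)}{\varphi(s)}\qquad\text{and}\qquad P(s'\mid s,a)\frac{\varphi(s')}{\varphi(s,a)}.
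\]
The factors telescope. So the law of the behavior path, given entering, is multiplied by
\begin{equation}\label{eq:tilt}
\frac{1+\gamma\mathbf 1\{\text{reach }x_{k+1}\}}{1+\gamma4^{-k}}.
\end{equation}
The laws of a record are thus within distance $(16/C)\gamma4^{-k}=\eps/2$.

Put $\theta_j=\gamma4^{j-k}\le1$. Then $\varphi(x_j')=1+\theta_j/3$ and $\varphi(x_{j+1})=1+\theta_j$. In $\calM_1$, action 1 continues along the chain with probability
\[
\frac12+\frac{\theta_j}{2(6+\theta_j)}\ \text{ at }x_j,\qquad\frac12+\frac{\theta_j}{2(2+\theta_j)}\ \text{ at }x_j'.
\]
Action 2 is unchanged, and action 1 remains optimal.

\emph{Coverage.} From $\calM_0$ to $\calM_1$, the probability of any path of $\pi$ increases by a factor of at most $\prod_j(1+\theta_j/6)(1+\theta_j/2)\le e^{8/9}<5/2$. The factor \eqref{eq:tilt} is at least $4/5$. So the occupancy ratios of $\pi$ in $\calM_1$, given entering, are at most $2\cdot\frac52\cdot\frac54<8$. Hence $C(\pi)\le C$.

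\emph{Gaps.} Let $G$ be the value of $\pi$ in $\calM_1$ minus its value $2R/3$ in $\calM_0$. By telescoping, $G$ is the expected sum, along $\pi$ in $\calM_1$, of the change in the transition kernel applied to the value function of $\calM_0$. Moving probability towards the chain changes that value at rate $-2R/3$ at $x_j$ and at rate $2R/3$ at $x_j'$. In $\calM_1$, the policy $\pi$ reaches $x_j$ with probability $p_j\ge4^{1-j}$, and reaches $x_j'$ with probability at least $p_j/2$. Therefore
\[
G\ge\sum_{j=1}^k\frac{Rp_j\theta_j}3\Big(\frac1{2(2+\theta_j)}-\frac1{6+\theta_j}\Big)\ge\sum_{j=1}^k\frac{R\,4^{1-j}\theta_j}{126}=\frac{kRC\eps}{1008}.
\]
Let the safe action pay $2R/3+G/2\le R$ in both instances. It is optimal in $\calM_0$, while $\pi$ is optimal in $\calM_1$. The two gaps of any policy sum to at least $G/2$. Since $k$ is at least a constant multiple of $\min\{H,\log(e/(C\eps))\}$, Lemma~\ref{lem:twopoint} completes the proof.
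\end{proof}

\end{document}
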